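\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hypertexnames=false,hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{corollaryB}{Corollary B}
\newtheorem*{introproposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{introremark}{Remark}
\newtheorem*{introdefinition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Ob}{\mathcal O}
\newcommand{\1}{\mathbf 1}
\newcommand{\dv}{\operatorname{div}}
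\newcommand{\eps}{\varepsilon}

\title{\textbf{A word-rank condition for null controllability of\\
rotating and backward stochastic Stokes systems\\
by one scalar control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider backward stochastic Stokes systems with no-slip boundary
conditions, constant coupling matrices, and a localized control acting in one
fixed direction. In dimension three, when the state coupling is a Coriolis
term (possibly zero), we prove that the system is null controllable in every
smooth bounded domain if and only if the Leray-projected matrices satisfy a
word-rank condition at one frequency. In particular, the deterministic
three-dimensional Stokes system, which in a ball is not even approximately
controllable by one scalar control, becomes null controllable under any
nonzero rotation, in any time, from any open set and in any control
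direction. If the noise matrices alone satisfy the rank condition, the state
coupling may be any constant matrix, and controllability extends to higher
dimensions under a Morse condition on the boundary. The proof combines a
Wiener chaos expansion, a Carleman argument without boundary data, and two
rigidity results for solenoidal fields.
\end{abstract}

\textbf{Keywords.} Stokes system; Coriolis force; backward stochastic
equation; null controllability; noncommutative Kalman condition; reduced
number of controls.

\textbf{MSC 2020.} 93B05, 93B07, 93E20, 76D07, 76U05.

\section*{Introduction}

Incompressibility couples the components of a viscous flow, so one may hope
to control the flow by a force with few nonzero components. For the Stokes
system in dimension \(N\), it is known that \(N-1\) scalar controls suffice.
Fern\'andez-Cara, Guerrero, Imanuvilov and Puel~\cite{FGIP} obtained this
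for control regions reaching the boundary, and Coron and
Guerrero~\cite{CG} for arbitrary regions. Carre\~no and
Guerrero~\cite{CaG} extended the latter result locally to the
Navier--Stokes system.

With one scalar control in dimension three, the linear system can be
uncontrollable. Lions and Zuazua~\cite{LZ} showed that, in a cylinder with
a control parallel to the axis, approximate controllability holds for
generic cross-sections and fails for the disc. Coron and Lissy~\cite{CL}
nevertheless proved local null controllability of the Navier--Stokes system
with one scalar control. They linearize around a specially constructed
trajectory, whose variable coefficients supply the missing coupling.

A second source of coupling is noise. Fadili~\cite{Fadili} proved that a
backward stochastic heat system with scalar diffusion and constant matrices
is null controllable exactly when the words in its drift and noise matrices,
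applied to the control matrix, span the state space. The finite-dimensional
form of this condition goes back to Peng~\cite{Peng}; see
also~\cite{LuZhang,Sun}. The proof in~\cite{Fadili} factorizes the dual
solution into a matrix flow and the heat semigroup.

Here we find the corresponding condition for the three-dimensional Stokes
system with one scalar control, a Coriolis term and arbitrary constant noise
matrices. The letters must be composed with the symbol of the Leray
projector, and full rank is needed at a single frequency. The condition
characterizes null controllability in all smooth bounded domains. It holds
unless every coupling is the sum of a scalar matrix and a feedback through
the control direction. Thus an arbitrarily slow rotation, or an arbitrarily
weak noise not of this form, removes the obstruction of Lions--Zuazua type.
We know of no earlier null controllability theorem with one scalar control
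for a constant-coefficient Stokes system in general three-dimensional
domains, with or without noise.

The factorization of~\cite{Fadili} is not available. The projected
couplings are nonlocal, do not commute with the Stokes operator, and do not
preserve the no-slip condition. Moreover, the rank condition always fails at
frequencies parallel to the control. The boundary condition must therefore
play a part in the proof.

We proceed in three steps. First, the observation controls every noise word
applied to the mean of the dual solution. A Carleman estimate spreads this
smallness to a distance from the boundary much shorter than the wavelength,
and Taylor's formula carries it to the boundary. As in~\cite{CG}, we use
that the Carleman weight is minimal on the boundary; the Taylor step lets us
lose any finite number of derivatives. Second, we show that a no-slip field
whose observed words are small is itself small. For a noise letter this
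comes from a rigidity property of the boundary pressure, and for the drift
letter from a weighted helicity identity. Third, a frequency localization
passes from the mean of the dual solution to its mean square.

\subsection*{Setting and statement of the results}

Let \(\D\subset\R^N\), \(N\ge3\), be a bounded connected open set with
\(C^\infty\) boundary \(M\) and outward normal \(\nu\). Let \(G\subset\D\)
be open and nonempty. Put
\[
H=\{u\in L^2(\D)^N:\ \dv u=0,\ u\cdot\nu=0\text{ on }M\},
\]
with norm \(\|\cdot\|\). We write \(P\) for the orthogonal projection onto
\(H\), and \(\A=-P\Delta\) for the Stokes operator, with domain
\(H\cap H_0^1\cap H^2\). Let \(\F=(\mathcal F_t)\) be the augmented
filtration of a Brownian motion \((W_1,\dots,W_\ell)\); the subscript
\(\F\) indicates progressively measurable processes. Given constant matrices
\(A_0,\dots,A_\ell\in\R^{N\times N}\) and \(B\in\R^{N\times m}\), we study
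the equation in \(H\)
\begin{equation}
\begin{cases}
dy=\Bigl[\A y+P\Bigl(A_0y+\sum_{j=1}^\ell A_jY_j+B\1_Gv\Bigr)\Bigr]dt
   +\sum_{j=1}^\ell Y_j\,dW_j,\\
y(T)=y_T.
\end{cases}
\tag{I.1}
\end{equation}

\begin{introdefinition}
We call (I.1) null controllable in time \(T\) if each
\(y_T\in L^2_{\mathcal F_T}(\Omega;H)\) admits a control
\(v\in L^2_\F(0,T;L^2(G)^m)\) for which \(y(0)=0\). The cost \(C_T\) is the
least constant such that \(v\) can always be chosen with
\(\E\int_0^T\|v\|_{L^2(G)}^2dt\le C_T\E\|y_T\|^2\).
\end{introdefinition}

For \(\xi\in\R^N\setminus\{0\}\), let \(P_\xi=I-\xi\xi^*/|\xi|^2\). For
matrices \(E_1,\dots,E_r\), define
\begin{equation}
\mathcal R_\xi(E_1,\dots,E_r;B)
=\operatorname{span}\{w(P_\xi E_1,\dots,P_\xi E_r)P_\xi B\eta\}
\subset\xi^\perp,
\tag{I.2}
\end{equation}
where \(\eta\in\R^m\) and \(w\) runs over all words, the empty one included.

When \(B\) is a single column \(b\ne0\), we call a matrix \emph{inert} if it
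equals \(aI+bc^*\) for some \(a\in\R\) and \(c\in\R^N\). In dimension three
we shall use the hypothesis
\begin{equation}
P_bA_0|_{b^\perp}\text{ does not have two distinct real eigenvalues}.
\tag{I.3}
\end{equation}
It holds for every Coriolis term \(A_0y=\omega\times y\), \(\omega\in\R^3\).

\begin{maintheorem}
Let \(N=3\) and \(B=b\ne0\), and assume \textup{(I.3)}. The following are
equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item System \textup{(I.1)} is null controllable for every smooth bounded
domain \(\D\), every nonempty open \(G\subset\D\) and every \(T>0\).
\item It is null controllable in some ball, for some \(G\) and some \(T\).
\item \(\mathcal R_\xi(A_0,\dots,A_\ell;b)=\xi^\perp\) for some \(\xi\ne0\).
\item At least one of \(A_0,\dots,A_\ell\) is not inert.
\end{enumerate}
In this case, for each \(\kappa>2\) there is \(C\), independent of \(T\),
such that
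\begin{equation}
C_T\le\exp(CT^{-\kappa}),\qquad 0<T\le1.
\tag{I.4}
\end{equation}
\end{maintheorem}

Hypothesis (I.3) is not needed when the noise supplies the full rank.

\begin{theoremA}
Let \(N\ge3\), let \(A_0\) be arbitrary, and suppose that
\(\mathcal R_\xi(A_1,\dots,A_\ell;B)=\xi^\perp\) for some \(\xi\ne0\). If
\(N\ge4\), suppose also that \(x\mapsto b\cdot x\) is a Morse function on
\(M\) for some \(b\in\operatorname{Ran}B\). Then \textup{(I.1)} is null
controllable for every \(G\) and \(T\), and \textup{(I.4)} holds.
\end{theoremA}

Without noise, we obtain a statement about rotating fluids. A nonzero
skew-symmetric matrix is never inert, so there is no restriction on the
relative position of the rotation axis and the control.

\begin{corollaryB}
Let \(\D\subset\R^3\) be a smooth bounded domain, \(G\subset\D\) open and
nonempty, \(T>0\), and \(\omega,b\in\R^3\setminus\{0\}\). For every
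\(y_0\in H\) there is a scalar control \(v\in L^2((0,T)\times G)\) such that
the solution of
\begin{equation}
\partial_ty-\Delta y+\omega\times y+\nabla p=b\1_Gv,\quad
\dv y=0,\quad y|_M=0,\quad y(0)=y_0
\tag{I.5}
\end{equation}
satisfies \(y(T)=0\). For each \(\kappa>1\) one can achieve
\(\|v\|_{L^2}\le\exp(CT^{-\kappa})\|y_0\|\) when \(T\le1\).

If \((y\cdot\nabla)y\) is added to the left-hand side, every sufficiently
small \(y_0\in H\cap H_0^1\) can be driven to zero at time \(T\) by a
control with \(\|v\|_{L^2}\le C(T)\|y_0\|_{H^1}\).
\end{corollaryB}

\begin{introremark}
Condition (c) is necessary for controllability in all domains. We do not
claim that it is necessary in each particular domain. The Morse condition
in Theorem~A holds for almost every direction \(b\), by Sard's theorem
applied to the Gauss map, and for every direction if \(M\) has positive
principal curvatures.
\end{introremark}

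In dimension three we choose coordinates and scale the control so that
\(b=e_3\). A prime then denotes the horizontal part: \(u'=(u_1,u_2)\),
\(\nabla'=(\partial_1,\partial_2)\), and similarly \(\dv'\) and \(\Delta'\).
For a matrix \(E\), \(E'\) is the upper left \(2\times2\) block. For
\(f,g\in\R^2\) we write \(f\wedge g=f_1g_2-f_2g_1\).

\begin{introproposition}[Rank test in dimension three]
Let \(N=3\). Then \(\mathcal R_\xi(E_1,\dots,E_r;b)=\xi^\perp\) for some
\(\xi\ne0\) if and only if some \(E_i\) is not inert.
\end{introproposition}

\begin{proof}
If \(\xi'=0\), then \(P_\xi b=0\) and \(\mathcal R_\xi=\{0\}\). Otherwise,
\(|\xi|^2P_\xi b=(-\xi_3\xi',|\xi'|^2)\) and \(b\times\xi\) form an
orthogonal basis of \(\xi^\perp\). The rank is then full exactly when, for
some \(E=E_i\),
\[
|\xi|^2(b\times\xi)\cdot EP_\xi b
=|\xi'|^2\,\xi'\wedge(Ee_3)'-\xi_3\,\xi'\wedge E'\xi'\ne0.
\]
This polynomial vanishes identically if and only if \((Ee_3)'=0\) and
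\(E'\) is scalar, which means that \(E\) is inert.
\end{proof}

Section~1 reduces null controllability to a stationary rigidity property.
Section~2 verifies this property and proves necessity. Section~3 proves
Corollary~B and compares our condition with the one for heat systems.

\section{Duality and analytic tools}

\subsection{The dual equation}

Put \(C_j=-A_j^*\), \(K_j=PC_j\) and \(L=-\A+K_0\). The operator \(\A\) is
positive and self-adjoint with compact resolvent. The projection \(P\) is
bounded on every \(H^k(\D)^N\), and
\(\|u\|_{H^{k+2}}\le C\|\A u\|_{H^k}\)~\cite{Temam}. Hence \(L\) generates
an analytic semigroup on \(H\). For \(z_0\in H\), the function
\(h(t)=e^{tL}z_0\) is smooth on \((0,\infty)\times\overline\D\), vanishes on
\(M\), and satisfies
\begin{equation}
\|\partial_t^ih(t)\|_{H^k}\le C_{i,k}\,\tau^{-i-k/2}\|h(t-\tau)\|,
\qquad 0<\tau\le\min(t,1).
\tag{1.1}
\end{equation}
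Also \(D(\A^\alpha)=H\cap H^{2\alpha}\) for
\(0<\alpha<1/4\)~\cite{FM,Giga}. Since \(K_0\) is bounded, it follows that
\begin{equation}
\|(e^{\tau L}-I)U\|\le C\tau^{1/8}\|U\|_{H^1},
\qquad U\in H\cap H^1,\quad 0\le\tau\le1.
\tag{1.2}
\end{equation}
Here \(U\) need not vanish on \(M\).

Equation (I.1) and its dual
\begin{equation}
dz=Lz\,dt+\sum_{j=1}^\ell K_jz\,dW_j,\qquad z(0)=z_0\in H,
\tag{1.3}
\end{equation}
have unique square-integrable mild solutions~\cite{LuZhang}. The energy
estimate gives \(\E\|z(t)\|^2\le e^{C(t-s)}\E\|z(s)\|^2\) for \(s\le t\).
Set
\[
\Ob_T(z_0)^2=\E\int_0^T\|B^*z(t)\|_{L^2(G)}^2\,dt.
\]

\begin{proposition}\label{dual}
System \textup{(I.1)} is null controllable if and only if, for some finite
\(C_T\),
\begin{equation}
\E\|z(T)\|^2\le C_T\,\Ob_T(z_0)^2,\qquad z_0\in H.
\tag{1.4}
\end{equation}
The best constant is the cost.
\end{proposition}

\begin{proof}
It\^o's formula gives
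\(\langle y(0),z_0\rangle=\E\langle y_T,z(T)\rangle
-\E\int_0^T\!\int_Gv\cdot B^*z\,dx\,dt\).
So the adjoints of \(y_T\mapsto y(0)\) and \(v\mapsto y(0)\) are
\(z_0\mapsto z(T)\) and \(z_0\mapsto-B^*z|_G\). Apply Douglas' range
inclusion lemma.
\end{proof}

\subsection{Negligible sequences and rigidity}

Fix a positive sequence \(\rho=\rho_n\to0\); we omit the index \(n\)
throughout. A sequence of numbers is \emph{tempered} if it is
\(O(\rho^{-r})\) for some \(r\), and \emph{negligible} if it is
\(O(\rho^r)\) for every \(r\). A sequence of smooth functions, on
\(\overline\D\) or on \(M\), is tempered (negligible) if each of its \(C^k\)
norms is. We write \(f\approx g\) when \(f-g\) is negligible.

We use two facts repeatedly. By the Gagliardo--Nirenberg inequalities, a
tempered sequence with negligible \(L^1\) norm is negligible. The projection
\(P\) preserves tempered sequences.

A \emph{noise word} is a finite product of the operators
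\(K_1,\dots,K_\ell\), possibly empty. We isolate the following property.

\begin{quote}
\textbf{(R)} For any \(\rho\to0\), let \(u\) be a tempered sequence of
smooth divergence-free fields vanishing on \(M\). If \(B^*Lu\approx0\) and
\(B^*wu\approx0\) on \(\overline\D\) for every noise word \(w\), then
\(u\approx0\).
\end{quote}

The rest of this section shows that (R) implies (1.4) and (I.4). Shrinking
\(G\), we may assume that it is a ball with closure in \(\D\).

\subsection{Observation of the noise words}

\begin{lemma}\label{chaos}
Let \(w\) be a noise word of length \(k\), and let \(h(t)=e^{tL}z_0\). For
\(0<t<t+\tau\le T\le1\),
\[
\|B^*wh(t)\|_{L^2(G)}
\le C_w\bigl(\tau^{-(k+1)/2}\Ob_T(z_0)+\tau^{1/8}\|h(t)\|_{H^1}\bigr).
\]
\end{lemma}

\begin{proof}
Write \(w=K_{j_k}\cdots K_{j_1}\). Picard iteration in (1.3) expands
\(z(r)\) into iterated It\^o integrals with deterministic kernels. The kernel
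of \(dW_{j_1}(s_1)\cdots dW_{j_k}(s_k)\) is
\[
Z=e^{(r-s_k)L}K_{j_k}\cdots e^{(s_2-s_1)L}K_{j_1}h(s_1),
\]
with \(Z=h(r)\) if \(k=0\). Integrals with different index strings are
orthogonal. Hence the integral of \(\|B^*Z\|_{L^2(G)}^2\) over the simplex
\(t<s_1<\dots<s_k<r<t+\tau\) is at most \(\Ob_T(z_0)^2\). This simplex has
volume \(\tau^{k+1}/(k+1)!\).

On the simplex, write \(h(s_1)=e^{(s_1-t)L}h(t)\) and replace the \(k+1\)
semigroup factors by the identity, starting from the right. By (1.2) and
the boundedness of the \(K_j\) on \(H\) and on \(H\cap H^1\), we get
\(\|Z-wh(t)\|\le C\tau^{1/8}\|h(t)\|_{H^1}\). Averaging over the simplex
gives the claim.
\end{proof}

\subsection{A scalar equation and its Carleman estimate}

Put \(\Box=\partial_t-\Delta\). Treating \(\Box\) and the \(\partial_i\) as
commuting variables, define the scalar operator
\[
\mathcal Q=\nabla\cdot\operatorname{adj}(\Box I-C_0)\nabla
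=\Delta\Box^{N-1}+\sum_{i=0}^{N-2}q_i(\partial_x)\Box^i,
\]
where the \(q_i\) are quadratic forms with constant coefficients.

\begin{lemma}\label{scalar}
If \(w\) is a noise word of length \(k\), then
\(\mathcal Q\Delta^kwh=0\) in \((0,\infty)\times\D\).
\end{lemma}

\begin{proof}
The field \(h\) and its pressure solve \((\Box I-C_0)h+\nabla\pi=0\),
\(\dv h=0\). This square system has determinant \(-\mathcal Q\), so
Cramer's rule gives \(\mathcal Qh=0\). For every smooth field \(U\) we have
\(\Delta PU=(\Delta-\nabla\dv)U\). Therefore \(\Delta^kwh\) is obtained from
\(h\) by a differential operator with constant coefficients, and this
operator commutes with \(\mathcal Q\).
\end{proof}

Fix a ball \(G_0\Subset G\), and put \(d(x)=\operatorname{dist}(x,M)\).

\begin{lemma}\label{carleman}
There exist \(c,s_0>0\) and \(\varphi\in C^\infty(\overline\D)\), with
\(\varphi|_M=0\) and \(\varphi\ge cd\), such that the following holds. Let
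\(s\ge s_0\), and let \(a\) be a \(C^2\) function on an open interval \(I\)
with \(|\dot a|\le s^2\) and \(|\ddot a|\le s^3\). Then, for all \(k\ge0\)
and \(g\in C_c^\infty(I\times(\D\setminus\overline{G_0}))\),
\[
\|e^{s\varphi-a}g\|_{L^2}\le\|e^{s\varphi-a}\mathcal Q\Delta^kg\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Following Fursikov and Imanuvilov~\cite[Lemma~1.1]{FI}, choose a smooth
\(\eta\), positive in \(\D\) and zero on \(M\), with \(\nabla\eta\ne0\) on
\(\overline\D\setminus G_0\). Put \(\varphi=e^{\mu\eta}-1\),
\(\Phi=s\varphi-a\) and \(f=e^\Phi g\). For \(\iota\in\{0,1\}\) we have
\(e^\Phi(\iota\partial_t-\Delta)g=S_1f+S_2f\), where
\[
S_1=-\Delta-s^2|\nabla\varphi|^2+\iota\dot a,\qquad
S_2=\iota\partial_t+2s\nabla\varphi\cdot\nabla+s\Delta\varphi.
\]
Integration by parts over \(I\times\D\) gives
\[
2\int S_1f\,S_2f=4s\int\nabla^2\varphi(\nabla f,\nabla f)
+\int\bigl(4s^3\nabla^2\varphi(\nabla\varphi,\nabla\varphi)
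-s\Delta^2\varphi-\iota\ddot a\bigr)f^2.
\]
For large \(\mu\), we have \(\nabla^2\varphi\ge-C\mu e^{\mu\eta}\) and
\(\nabla^2\varphi(\nabla\varphi,\nabla\varphi)\ge c\mu^4e^{3\mu\eta}\)
outside \(G_0\). Multiplying \(S_1f\) by \(s\mu e^{\mu\eta}f\) and
integrating shows that, for \(\eps>0\) and \(s\ge s_0(\eps,\mu)\),
\[
s\mu\int e^{\mu\eta}|\nabla f|^2
\le\eps\int|S_1f|^2+Cs^3\mu^3\int e^{3\mu\eta}f^2,
\]
with \(C\) independent of \(\eps\) and \(\mu\). Fix \(\eps\) small, then
\(\mu\) large. For large \(s\) we obtain
\(\int(s^3f^2+s|\nabla f|^2)\le C\int|S_1f+S_2f|^2\).

Write \(\|g\|_\Phi=\|e^\Phi g\|_{L^2}\). Since also
\[
\|\nabla^2f\|_{L^2}=\|\Delta f\|_{L^2}
\le\|\Delta g\|_\Phi+Cs\|\nabla f\|_{L^2}+Cs^2\|f\|_{L^2},
\]
we have the usual estimates
\[
s^{3/2}\|g\|_\Phi\le C\|\Box g\|_\Phi,\qquad
s^{3/2}\|g\|_\Phi+s^{-1/2}\|\nabla^2g\|_\Phi\le C\|\Delta g\|_\Phi.
\]
For \(i\le N-2\) they imply
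\[
\|q_i(\partial_x)\Box^ig\|_\Phi\le Cs^{1/2}\|\Box^i\Delta g\|_\Phi
\le Cs^{-1}\|\Box^{N-1}\Delta g\|_\Phi.
\]
So the lower-order terms of \(\mathcal Q\) are absorbed. For large \(s\) we
get \(\|g\|_\Phi\le\|\mathcal Qg\|_\Phi\) and
\(\|g\|_\Phi\le\|\Delta g\|_\Phi\), and the lemma follows by iteration.
\end{proof}

\subsection{Observability of the mean}

For \(\kappa>1\) put \(\theta(t)=t^{-\kappa}+(T-t)^{-\kappa}\). If
\(t_*\in(0,T)\) and \(\rho=\min(t_*,T-t_*)\), then
\begin{equation}
\theta(t)\ge(2\rho)^{-\kappa},\qquad
|\theta^{(i)}(t)|\le C(i,\kappa)\rho^{-\kappa-i}
\qquad\text{for }|t-t_*|\le\tfrac34\rho.
\tag{1.5}
\end{equation}

\begin{proposition}\label{mean}
Assume \textup{(R)}, and let \(\kappa>1\). There is \(T_0>0\) such that
\[
\|e^{tL}z_0\|\le e^{\theta(t)}\Ob_T(z_0),
\qquad 0<t<T\le T_0,\quad z_0\in H.
\]
\end{proposition}

\begin{proof}
Suppose not. Then there are sequences \(T\to0\) and \(z_0\) such that
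\[
\max_{0<t<T}e^{-\theta(t)}\|h(t)\|=1\ge\Ob_T(z_0),\qquad h(t)=e^{tL}z_0.
\]
Let \(t_*\) be a point where the maximum is attained. We take
\(\rho=\min(t_*,T-t_*)\to0\) as the small parameter, and put
\(I=(t_*-\rho/2,t_*+\rho/2)\). Fix a noise word \(w\) of length \(k\) and a
component \(f\) of \(B^*wh\). Put \(F=e^{-\theta}f\). We shall show that
\(F\) is negligible near \(t_*\).

\emph{Step 1: a priori bounds.}
Use (1.1) with \(\tau=\rho^{\kappa+1}\). By (1.5),
\(\theta(t-\tau)\le\theta(t)+C\) for \(t\in I\). Hence all space-time
derivatives of \(e^{-\theta}h\) and of \(F\) are tempered on
\(I\times\overline\D\). More precisely,
\begin{equation}
\|F(t)\|_{H^i}\le C(i)\rho^{-i(\kappa+1)/2},\qquad t\in I.
\tag{1.6}
\end{equation}
Next apply Lemma~\ref{chaos} with
\(\tau=\exp(-(2\rho)^{-\kappa}/(k+1))\). It gives
\(\|F(t)\|_{L^2(G)}\le C\exp(-c\rho^{-\kappa})\) on \(I\). We rescale \(I\)
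to unit length and interpolate. For every \(i\) there is then \(c_i>0\) with
\begin{equation}
\|F\|_{H^i(I\times G)}=O\bigl(\exp(-c_i\rho^{-\kappa})\bigr).
\tag{1.7}
\end{equation}

\emph{Step 2: propagation in the interior.}
Choose exponents with \((\kappa+1)/2<\kappa_2<\kappa_1<\kappa\), and set
\[
s=\rho^{-\kappa_1},\qquad \delta=\rho^{\kappa_2},\qquad
a(t)=\theta(t)+\rho^{-\kappa-2}(t-t_*)^2.
\]
Since \(2\kappa_1>\kappa+1\) and \(3\kappa_1>\kappa+2\), these satisfy the
hypotheses of Lemma~\ref{carleman} on \(I\) when \(\rho\) is small. Take
\[
\chi(t,x)=\chi_1\bigl((t-t_*)/\rho\bigr)\,\chi_2(s\varphi(x))\,\chi_3(x),
\]
with fixed smooth cutoffs as follows. The function \(\chi_1\) is supported
in \((-\frac12,\frac12)\) and equals one on \([-\frac14,\frac14]\). The
function \(\chi_2\) vanishes on \((-\infty,1]\) and equals one on
\([2,\infty)\). The function \(\chi_3\) vanishes near \(\overline{G_0}\) and
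equals one outside a compact subset of \(G\).

Apply Lemma~\ref{carleman} to \(\chi f\). By Lemma~\ref{scalar}, the
right-hand side contains only the commutator
\([\mathcal Q\Delta^k,\chi]f\). Its coefficients are tempered and are
supported in three regions.
\begin{itemize}[itemsep=0pt]
\item Where \(|t-t_*|\ge\rho/4\), we have \(s\varphi-a\le-\theta\), because
\(s=o(\rho^{-\kappa})\).
\item Where \(s\varphi\le2\), we have \(s\varphi-a\le2-\theta\).
\item On \(I\times G\), estimate (1.7) outweighs the factor
\(e^{s\varphi}\).
\end{itemize}
It follows that \(\|e^{s\varphi-a}\chi f\|_{L^2}\) is tempered.

Let \(J=[t_*-\rho^{\kappa+2},t_*+\rho^{\kappa+2}]\). On \(J\) we have
\(a\le\theta+1\), and on \(\{d\ge\delta\}\) we have
\(s\varphi\ge c\rho^{\kappa_2-\kappa_1}\). Using (1.7) on \(G\), we conclude
that
\begin{equation}
\|F\|_{L^2(J\times\{d\ge\delta\})}\approx0.
\tag{1.8}
\end{equation}

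\emph{Step 3: the boundary strip.}
Taylor's formula and the equivalence of norms on polynomials of degree less
than \(i\) give, for functions of one variable,
\[
\|g\|_{L^2(0,\delta)}\le C(i)\bigl(\|g\|_{L^2(\delta,2\delta)}
+\delta^i\|g^{(i)}\|_{L^2(0,2\delta)}\bigr).
\]
Apply this along the normals to \(M\). By (1.6) and (1.8),
\[
\|F\|_{L^2(J\times\D)}=O\bigl(\rho^{i(\kappa_2-(\kappa+1)/2)}\bigr)
\quad\text{for every }i.
\]
Thus this norm is negligible. After rescaling \(J\), interpolation shows
that all derivatives of \(F\) are negligible on \(J\times\overline\D\).

\emph{Step 4: conclusion.}
The sequence \(u=e^{-\theta(t_*)}h(t_*)\) is tempered, divergence-free and
zero on \(M\). We have shown that \(B^*wu\approx0\) for every noise word.
For the empty word, the components of \(B^*Lu\) are
\((\partial_tF+\dot\theta F)(t_*)\), so \(B^*Lu\approx0\) too. By (R),
\(u\approx0\). This contradicts \(\|u\|=1\).
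\end{proof}

\subsection{From the mean to the mean square}

The operators \(K_j\) transfer energy between frequencies. For this reason
\(\E\|z(T)\|^2\) need not be comparable to \(\|e^{TL}z_0\|^2\). We compare
\(z\) instead with a conditional mean over a short, well chosen interval.

\begin{proposition}\label{square}
Assume \textup{(R)}. Then \textup{(1.4)} holds for every \(T>0\), and its
constant satisfies \textup{(I.4)}.
\end{proposition}

\begin{proof}
Fix \(\kappa>2\), and choose \(\kappa_0>1\) with
\(\kappa_0(\kappa+2)/2<\kappa\). Write \(\|\cdot\|_2\) for the norm of
\(L^2(\Omega;H)\). Let \(z_0\ne0\), and let \(T\) be small. Let \(t_*\)
maximize \(e^{-\theta(t)}\|z(t)\|_2\) on \((0,T)\), and put
\[
\rho=\min(t_*,T-t_*),\quad \tau=\rho^{(\kappa+2)/2},\quad
\lambda=-\dot\theta(t_*),\quad z_*=\|z(t_*)\|_2.
\]
By maximality, Taylor's formula and (1.5),
\begin{equation}
\|z(t)\|_2\le Ce^{-\lambda(t-t_*)}z_*,\qquad |t-t_*|\le\tau.
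\tag{1.9}
\end{equation}
For a constant \(R>0\) to be fixed, put \(\mu=\lambda-R/\tau\). Let
\(\Pi_-\) and \(\Pi_+\) be the spectral projections of \(\A\) on
\((-\infty,\mu)\) and \([\mu,\infty)\). For \(r\ge0\),
\[
\|e^{r\A}\Pi_-\|\le e^{r\mu},\qquad\|e^{-r\A}\Pi_+\|\le e^{-r\mu}.
\]
The constants \(C\) below do not depend on \(R\), \(T\) or \(z_0\).

For the low frequencies we use times after \(t_*\):
\[
\Pi_-z(t_*)=e^{\tau\A}\Pi_-z(t_*+\tau)
-\int_{t_*}^{t_*+\tau}e^{(t-t_*)\A}\Pi_-
\Bigl(K_0z\,dt+\sum_{j\ge1}K_jz\,dW_j\Bigr).
\]
By (1.9) and the It\^o isometry,
\(\|\Pi_-z(t_*)\|_2\le C(e^{-R}+\sqrt\tau)z_*\).

For the high frequencies, put \(t_0=t_*-\tau\) and
\(\bar z(t)=e^{(t-t_0)L}z(t_0)=\E(z(t)\mid\mathcal F_{t_0})\). Then
\(\|(z-\bar z)(t)\|_2\le\|z(t)\|_2\), and
\[
\Pi_+(z-\bar z)(t_*)=\int_{t_0}^{t_*}e^{-(t_*-t)\A}\Pi_+
\Bigl(K_0(z-\bar z)\,dt+\sum_{j\ge1}K_jz\,dW_j\Bigr).
\]
By (1.9), this has norm at most \(Ce^R\sqrt\tau\,z_*\).

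Fix \(R\) large, and then take \(T\) small. The two bounds give
\(z_*\le2\|\bar z(t_*)\|_2\). By the Markov property, we may apply
Proposition~\ref{mean} conditionally on \(\mathcal F_{t_0}\), with exponent
\(\kappa_0\), on the interval \((t_0,t_0+2\tau)\). This gives
\(\|\bar z(t_*)\|_2\le\exp(2\tau^{-\kappa_0})\Ob_T(z_0)\). By the choice of
\(\kappa_0\), for small \(T\),
\[
e^{-\theta(t_*)}z_*
\le2\exp\bigl(2\tau^{-\kappa_0}-\rho^{-\kappa}\bigr)\Ob_T(z_0)
\le\Ob_T(z_0).
\]
Maximality now yields \(\|z(T/2)\|_2\le\exp(2(2/T)^\kappa)\Ob_T(z_0)\). The
energy estimate gives (1.4) and (I.4) for small \(T\), and extends them to
larger \(T\).
\end{proof}

\section{Proof of the main theorem}

\subsection{Sufficiency for the noise letters}

The pressure in \(K_ju=C_ju-\nabla q\) generally makes \(K_ju\) slip along
the boundary. We show that it cannot do so if \(b\cdot K_ju\) is
negligible. The projection \(P\) can then be replaced by the Fourier
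multiplier \(P_\xi\).

For \(b\ne0\), put
\[
\beta(x)=b\cdot x,\qquad X=\nabla_M\beta=b-(b\cdot\nu)\nu\quad\text{on }M.
\]
In dimension three we must allow any critical set for \(\beta\). We begin
with an elementary estimate in the spirit of Yomdin~\cite{Yomdin}.

\begin{lemma}\label{strip}
Let \(k\ge2\) and \(f\in C^k(M)\). For every bounded interval \(J\),
\[
\int_{\{f\in J\}}|\nabla_Mf|\le C|J|^{1-1/k},
\]
where \(C\) depends only on \(M\), \(k\) and a bound for \(\|f\|_{C^k}\).
\end{lemma}

\begin{proof}
We may assume \(0<|J|\le1\). Charts and Fubini's theorem reduce the claim to
a function on a fixed interval. Cut this interval into \(O(|J|^{-1/k})\)
pieces of length at most \(|J|^{1/k}\). On each piece, a Taylor polynomial
\(p\) of degree at most \(k-1\) satisfies \(|f-p|\le C|J|\) and
\(|\dot f-\dot p|\le C|J|^{1-1/k}\). Where \(f\in J\), the values of \(p\)
lie in an interval of length \(C|J|\). As \(p\) has at most \(k\) intervals
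of monotonicity, the integral of \(|\dot p|\) over this part of the piece is
at most \(Ck|J|\). Sum over the pieces.
\end{proof}

\begin{lemma}[Rigidity on a surface]\label{surface}
Let \(N=3\) and \(0<\delta\le1\). Suppose that \(\|q\|_{C^{21}(M)}\le1\) and
\[
|X\cdot\nabla_Mq|\le\delta,\qquad|\Delta_Mq|\le|X|+\delta\quad\text{on }M.
\]
Then \(\int_M|\nabla_Mq|^{10}\le C\delta^{1/80}\), where \(C\) depends only
on \(M\) and \(b\).
\end{lemma}

\begin{proof}
All derivatives in this proof are taken on \(M\). Put \(\eps=\delta^{1/4}\).

\emph{Step 1.} We prove the pointwise bound
\begin{equation}
|\nabla q|^9\le C(|X|+\eps).
\tag{2.1}
\end{equation}
Fix \(x_0\in M\), and put \(\gamma=|\nabla q(x_0)|\) and
\(r=|X(x_0)|+\eps\). We may assume \(r\le c\gamma\) for a small constant
\(c\), since (2.1) is otherwise clear at \(x_0\).

Take the geodesic segment of length \(r\) centered at \(x_0\) and orthogonal
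to \(\nabla q(x_0)\). Move it by the flow of \(\nabla q\) for a small fixed
time, and let \(S\) be the swept set. Since \(\nabla q\) has bounded
Lipschitz constant, it stays within \(\gamma/10\) of \(\nabla q(x_0)\) on
\(S\), in normal coordinates. So each trajectory crosses the segment once,
with normal speed at least \(\gamma/2\). As \(\Delta q\) is bounded, the
area of \(S\) is at least \(c_1r\gamma\).

On the segment, \(|\beta-\beta(x_0)|\le Cr^2\). Along the trajectories,
\(\beta\) changes by at most \(\delta\le r^4\). Thus \(\beta(S)\) lies in an
interval \(J\) of length \(Cr^2\). Choose a smooth \(\psi:\R\to[0,1]\) that
equals one on \(J\), is supported in an interval of length \(3|J|\), and has
\(|\dot\psi|\le Cr^{-2}\). Integrating \(\dv(q\psi(\beta)\nabla q)\) over
\(M\), and using Lemma~\ref{strip} with \(k=3\), we find
\[
\begin{split}
c_2r\gamma^3\le\int\psi(\beta)|\nabla q|^2
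&=-\int q\dot\psi(\beta)X\cdot\nabla q-\int q\psi(\beta)\Delta q\\
&\le C\bigl(\delta r^{-2}+r^{4/3}+\delta\bigr)\le Cr^{4/3}.
\end{split}
\]
Hence \(\gamma^9\le Cr\), which is (2.1).

\emph{Step 2.} The tangent field \(Z=\nu\times\nabla q\) is divergence-free
on \(M\). Put \(\sigma=X\cdot Z=\dv(\beta Z)\). Since \(M\) has dimension
two, \(|X||\nabla q|\le|\sigma|+\delta\). With (2.1), this gives
\begin{equation}
|\nabla q|^{10}\le C(|\sigma|+\eps).
\tag{2.2}
\end{equation}
In particular, \(|Z|\le C\eps^{1/10}\) where \(|\sigma|<\eps\). Multiply
\(\sigma=\dv(\beta Z)\) by \(\max(-1,\min(1,\sigma/\eps))\) and integrate by
parts. Lemma~\ref{strip}, applied to \(\sigma\) with \(k=20\), yields
\[
\int|\sigma|\le C\eps+\frac C\eps\int_{\{|\sigma|<\eps\}}|Z||\nabla\sigma|
\le C\eps+C\eps^{-1+\frac1{10}+\frac{19}{20}}\le C\eps^{1/20}.
\]
Now integrate (2.2).
\end{proof}

\begin{lemma}[Absence of slip]\label{slip}
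Suppose that \(N=3\) or that \(\beta\) is a Morse function on \(M\). Let
\(E\) be a constant matrix, and let \(U\) be a tempered sequence of fields
with \(U|_M\approx0\). Write \(V=PEU=EU-\nabla q\), with \(\int_\D q=0\). If
\(b\cdot V\approx0\) on \(\overline\D\), then \(\nabla q|_M\approx0\) and
\(V|_M\approx0\).
\end{lemma}

\begin{proof}
The sequence \(q\) is tempered. On \(M\) we have
\(\partial_\nu q=\nu\cdot EU\approx0\) and
\(b\cdot\nabla q=b\cdot EU-b\cdot V\approx0\). Hence
\begin{equation}
X\cdot\nabla_Mq\approx0.
\tag{2.3}
\end{equation}
It remains to prove \(\nabla_Mq\approx0\).

Let \(N=3\) and \(b=e_3\), so that \(|X|=|\nu'|\). From \(\dv V=0\) we get
\(\Delta'q=\dv'(EU)'+\partial_3V_3\). On \(M\) we have
\(\partial_iU\approx\nu_i\partial_\nu U\), and therefore
\(\Delta'q\approx\nu'\cdot(E\partial_\nu U)'\). Since
\(\partial_\nu q\approx0\), we also have
\[
\Delta_Mq\approx\Delta q-\nabla^2q(\nu,\nu)
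=\Delta'q+\nabla^2q(e_3,e_3)-\nabla^2q(\nu,\nu).
\]
Now \(|e_3e_3^*-\nu\nu^*|\le C|\nu'|\). Consequently
\(|\Delta_Mq|\le\Theta|X|+\delta\), where \(\Theta\ge1\) is tempered and
\(\delta>0\) is negligible. We may enlarge them so that
\(\Theta\ge\|q\|_{C^{21}(M)}\) and, by (2.3),
\(\delta\ge\max|X\cdot\nabla_Mq|\). Lemma~\ref{surface}, applied to
\(q/\Theta\), gives \(\nabla_Mq\approx0\).

Now let \(\beta\) be a Morse function, with finite critical set
\(\mathcal C\). Then \(|X|\) is comparable to the distance to
\(\mathcal C\). The function \(X\cdot\nabla_Mq\) vanishes on \(\mathcal C\),
so (2.3) gives \(|X\cdot\nabla_Mq|\le\delta|X|\) with \(\delta\)
negligible. Moreover
\(\operatorname{dist}(\beta,\beta(\mathcal C))\le C|X|^2\). Hence the
lengths \(\int d\beta/|X|\) of the trajectories of \(X\) are uniformly
bounded, and each trajectory converges to a point of \(\mathcal C\). It
follows that every value of \(q\) on \(M\) is within \(C\delta\) of the
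finite set \(q(\mathcal C)\). The image under \(q\) of a component of \(M\)
is an interval, so its length is at most \(2C\delta\,\#\mathcal C\).
Interpolation gives \(\nabla_Mq\approx0\).
\end{proof}

\begin{proposition}\label{noise}
Under the hypotheses of Theorem~\textup{A}, property \textup{(R)} holds.
\end{proposition}

\begin{proof}
Choose \(b\in\operatorname{Ran}B\setminus\{0\}\), with \(\beta\) a Morse
function if \(N\ge4\). Let \(u\) be as in (R). A tilde denotes extension by
zero, and \(\mathbf P\) is the Fourier multiplier on \(\R^N\) with symbol
\(P_\xi\). For a noise word \(w\), let \(\mathbf w\) be the same word in the
operators \(\mathbf PC_j\). We claim that
\begin{equation}
wu|_M\approx0,\qquad
\|\widetilde{wu}-\mathbf w\tilde u\|_{L^2(\R^N)}\approx0.
\tag{2.4}
\end{equation}
This is clear for the empty word. Suppose it holds for \(w\), and put
\(U=wu\) and \(V=K_jU=C_jU-\nabla q\). Lemma~\ref{slip} gives
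\(V|_M\approx0\). It also lets us write \(q=q^0+q^1\), with
\(q^1\approx0\) on \(\overline\D\) and \(q^0\) locally constant on \(M\).
The field \(\1_\D\nabla q^0\) is curl-free in \(\R^N\), so \(\mathbf P\)
annihilates it. The field \(\tilde V\) is divergence-free in \(\R^N\),
because \(V\in H\). Therefore
\[
\tilde V=\mathbf P\tilde V=\mathbf PC_j\tilde U-\mathbf P(\1_\D\nabla q^1),
\]
and (2.4) follows by induction.

Let \(\hat u\) be the Fourier transform of \(\tilde u\), and let
\(\mathbf w(\xi)\) be the symbol of \(\mathbf w\). By (2.4), every function
\(B^*\mathbf w(\xi)\hat u\) has negligible \(L^2\) norm. Also
\(\xi\cdot\hat u=0\).

Suppose the rank condition holds at \(\xi_0\). By transposition, the only
vector of \(\xi_0^\perp\) annihilated by all the \(B^*\mathbf w(\xi_0)\) is
zero. So we can select \(N-1\) rows of the matrices \(B^*\mathbf w(\xi)\)
which, together with \(\xi^*/|\xi|\), form a bounded matrix function that is
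invertible at \(\xi_0\). Its determinant is \(p(\xi)/|\xi|^r\), where \(p\)
is a nonzero homogeneous polynomial of degree \(r\). Cramer's rule shows
that
\[
\delta:=\bigl\||\xi|^{-r}p(\xi)\hat u\bigr\|_{L^2}\approx0.
\]
H\"ormander's inequality~\cite{Hormander} states that
\(\|g\|_{L^2}\le C\|p(\partial)g\|_{L^2}\) for smooth \(g\) supported in a
fixed ball. Applied to a mollification of \(\tilde u\) at scale
\(\eps\le1\), it gives
\[
\|u\|\le C\eps^{-r}\delta+C\eps\|u\|_{H^1}.
\]
Taking for \(\eps\) an arbitrary power of \(\rho\), we obtain \(u\approx0\).
\end{proof}

Theorem~A follows from Propositions~\ref{dual}, \ref{square}
and~\ref{noise}.

\subsection{Sufficiency for the drift letter}

Let \(N=3\) and \(b=e_3\). In the drift, the coupling cannot be separated
from the viscous term, and the pressure no longer has negligible normal
derivative. We use an integral identity in place of Lemma~\ref{slip}.

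Call a tempered sequence \(f:\overline\D\to\R^2\) \emph{planar} if
\(\dv'f\approx0\) on \(\overline\D\) and \(f\cdot\nu'\approx0\) on \(M\).
The next lemma needs no assumption on the horizontal sections of \(\D\).

\begin{lemma}\label{wedge}
If \(f\) and \(g\) are planar, then
\[
\int_\D f\wedge g\approx0,\qquad\int_\D x_3\,f\wedge g\approx0,\qquad
\int_\D x_3\,f\wedge\partial_3f\approx0.
\]
\end{lemma}

\begin{proof}
First let \(f,g\) be smooth on \(\R^3\) and supported in a fixed ball. With
\(\psi=\int_{-\infty}^{x_1}f_2\), we have
\(f\wedge g=-\nabla'\psi\cdot g+g_2\int_{-\infty}^{x_1}\dv'f\). Hence, for
\(i=0,1\),
\begin{equation}
\Bigl|\int x_3^i\,f\wedge g\Bigr|
\le C\bigl(\|f\|_\infty\|\dv'g\|_{L^1}+\|g\|_\infty\|\dv'f\|_{L^1}\bigr).
\tag{2.5}
\end{equation}
For a planar \(f\), let \(f_\eps\) be a standard mollification of
\(\tilde f\) at scale \(\eps\). Then
\[
\|\dv'f_\eps\|_{L^1}\le\delta
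:=\|\dv'f\|_{L^1(\D)}+\|f\cdot\nu'\|_{L^1(M)}\approx0.
\]
Applying (2.5) to \(f_\eps,g_\eps\) and letting \(\eps\to0\) proves the
first two claims.

For the third, put \(\Theta=\|f\|_{C^2}\). By (2.5),
\(|\int x_3\,f_\eps\wedge\partial_3f_\eps|\le C\Theta\delta/\eps\). At
points of \(\D\) with \(d>\eps\), we have
\(f_\eps\wedge\partial_3f_\eps=f\wedge\partial_3f+O(\eps\Theta^2)\). Now
let \(x\) be within \(\eps\) of a point \(\bar x\in M\), and let
\(\chi_\eps\) be the mollification of \(\1_\D\). Then
\[
f_\eps(x)=\chi_\eps(x)f(\bar x)+O(\eps\Theta),\qquad
\partial_3f_\eps(x)=\partial_3\chi_\eps(x)f(\bar x)+O(\Theta).
\]
The leading terms are parallel, and \(\partial_3\chi_\eps=O(1/\eps)\). So
the wedge product is \(O(\Theta^2)\) on this strip, whose volume is
\(O(\eps)\). Altogether,
\[
\Bigl|\int_\D x_3\,f\wedge\partial_3f\Bigr|
\le C\bigl(\Theta\delta/\eps+\eps\Theta^2\bigr).
\]
Take for \(\eps\) an arbitrary power of \(\rho\).
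\end{proof}

\begin{proposition}\label{drift}
Let \(N=3\) and \(B=b\). If \(A_0\) satisfies \textup{(I.3)} and is not
inert, then \textup{(R)} holds.
\end{proposition}

\begin{proof}
Let \(u\) be as in (R), and put \(V=Lu\in H\). Then
\begin{equation}
C_0u=V-\Delta u+\nabla\pi,\qquad u_3\approx0,\qquad V_3\approx0.
\tag{2.6}
\end{equation}
Write \(E=C_0'\), and let \(\gamma\in\R^2\) consist of the first two entries
of the last row of \(C_0\). Then \(C_0u\approx(Eu',\gamma\cdot u')\). Since
\(A_0\) is not inert, either \(E\) is not scalar or \(\gamma\ne0\).

It suffices to show that one horizontal component of \(u\) is negligible.
Indeed, after a rotation about \(e_3\) we then have \(u_1\approx0\), so that
\(\partial_2u_2=-\partial_1u_1-\partial_3u_3\approx0\). Poincar\'e's
inequality in the direction \(x_2\) gives \(u_2\approx0\).

\emph{Case 1: \(E\) is scalar and \(\gamma\ne0\).}
The operator \(F\mapsto\Delta'F_3-\partial_3\dv'F'\) annihilates gradients
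and equals \(\Delta F_3\) on divergence-free fields. Apply it to (2.6).
Since \(\dv'u'\approx0\), we get \(\Delta'(\gamma\cdot u')\approx0\).
Multiplying by \(\gamma\cdot u'\), which vanishes on \(M\), gives
\(\nabla'(\gamma\cdot u')\approx0\). Poincar\'e's inequality then gives
\(\gamma\cdot u'\approx0\).

\emph{Case 2: \(E\) is not scalar.}
Put \(f=\partial_3u'\). The sequences \(u'\) and \(V'\) are planar. So is
\(f\): on \(M\) we have \(\partial_3u=\nu_3\partial_\nu u\) and
\(\nu\cdot\partial_\nu u=\dv u=0\), whence
\(f\cdot\nu'=-\nu_3\partial_3u_3\approx0\). Consider the weighted helicity
functional
\[
\Gamma(F)=\int_\D x_3\,u'\wedge(\partial_3F'-\nabla'F_3)\,dx.
\]
It vanishes on gradients. We evaluate it on the other three terms of (2.6).
No boundary terms appear in the integrations by parts, because \(u|_M=0\).

First, by Lemma~\ref{wedge},
\[
\Gamma(V)\approx\int x_3\,u'\wedge\partial_3V'
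=-\int(u'+x_3f)\wedge V'\approx0.
\]

Second, let \(\zeta=\partial_1u_2-\partial_2u_1\). Then
\(\Delta'u'=\nabla'\dv'u'+(-\partial_2\zeta,\partial_1\zeta)\), and so
\[
\Gamma(\Delta u)\approx\int x_3\,u'\cdot\nabla'\partial_3\zeta
+\int x_3\,u'\wedge\partial_3^2f.
\]
The first integral is negligible because \(\dv'u'\approx0\). The second
equals
\[
-\int(u'+x_3f)\wedge\partial_3f
=\int f\wedge f-\int x_3\,f\wedge\partial_3f,
\]
which is negligible by Lemma~\ref{wedge}.

Third,
\[
\Gamma(C_0u)\approx\int x_3\,u'\wedge Ef
-\int x_3\,u'\wedge\nabla'(\gamma\cdot u').
\]
The last integral equals \(\int x_3(u'\wedge\gamma)\dv'u'\approx0\), as one
checks for \(\gamma=e_1\) and \(\gamma=e_2\). For the other one, put
\(Q(a)=a\wedge Ea\). The identity
\(a\wedge Ec+Ea\wedge c=(\operatorname{tr}E)\,a\wedge c\) gives
\[
u'\wedge Ef=\tfrac12\partial_3\bigl(Q(u')\bigr)
+\tfrac12(\operatorname{tr}E)\,u'\wedge f.
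\]
By Lemma~\ref{wedge}, \(\Gamma(C_0u)\approx-\frac12\int Q(u')\).

Combining the three computations with (2.6), we obtain
\[
\int_\D Q(u')\,dx\approx0.
\]
The quadratic form \(Q\) is nonzero because \(E\) is not scalar. Its
discriminant \((E_{11}-E_{22})^2+4E_{12}E_{21}\) is that of the
characteristic polynomial of \(E\), which is nonpositive by (I.3). Thus
\(Q\) is semidefinite, and \(|Q(a)|\ge(e\cdot a)^2\) for some
\(e\in\R^2\setminus\{0\}\). It follows that \(e\cdot u'\approx0\).
\end{proof}

We can now prove that (d) implies (a) and (I.4). If a noise matrix is not
inert, use the rank test and Theorem~A. Otherwise \(A_0\) is not inert, and
we use Propositions~\ref{drift}, \ref{square} and~\ref{dual}.

\subsection{Necessity}

Clearly (a) implies (b), and the rank test shows that (c) is equivalent
to (d). It remains to prove that (b) implies (d).

Suppose that \(A_j=a_jI+bc_j^*\) for \(0\le j\le\ell\), and let \(\D\) be a
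ball centered at the origin. Choose a Dirichlet eigenfunction of
\(-\Delta\) of the form \(g(|x|)x_1\), with eigenvalue \(\lambda\). The
classical toroidal mode
\[
\phi(x)=g(|x|)\,b\times x
\]
is divergence-free, vanishes on \(M\), and satisfies \(\A\phi=\lambda\phi\).
Since \(b\cdot\phi=0\), we have \(K_j\phi=-a_j\phi\). Therefore
\[
z(t)=\exp\Bigl(-(\lambda+a_0)t
-\sum_{j\ge1}\bigl(a_jW_j(t)+\tfrac12a_j^2t\bigr)\Bigr)\phi
\]
solves (1.3). It never vanishes, while \(b\cdot z=0\). So (1.4) fails for
every \(G\) and \(T\). This completes the proof of the main theorem.

\section{Rotating fluids and comparison with heat systems}

\begin{proof}[Proof of Corollary~B]
Take \(A_0y=\omega\times y\) and \(A_1=\dots=A_\ell=0\). Then (1.3) is the
time-reversed adjoint of (I.5). Propositions~\ref{drift} and~\ref{mean}
give, for each \(\kappa>1\) and small \(T\),
\[
\|e^{TL}z_0\|\le\|e^{TL/2}z_0\|
\le\exp\bigl(2(2/T)^\kappa\bigr)\|b\cdot e^{tL}z_0\|_{L^2((0,T)\times G)}.
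\]
The linear statement follows by duality, the control being extended by zero
for larger \(T\).

For the nonlinear statement we use a quadratic iteration, as
in~\cite{ACU}. We may assume \(T\le1\). Divide \([0,T)\) into consecutive
intervals of lengths \(\tau_k=6T/(\pi k)^2\), \(k\ge1\). Let \(r_k\) be the
\(H^1\) norm of the state at the start of the \(k\)th interval. On that
interval, apply the linear null control for this state. Its norm is at most
\(\Theta_kr_k\), where \(\Theta_k=\exp(C\tau_k^{-2})\).

If \(\Theta_kr_k\) is below a fixed threshold, the small-data theory of
strong solutions~\cite{Temam} applies. It provides a solution of size
\(O(\Theta_kr_k)\) in \(C(H^1)\cap L^2(H^2)\), which differs from the linear
one by \(O(\Theta_k^2r_k^2)\). Hence \(r_{k+1}\le C\Theta_k^2r_k^2\). Since
\(\log\Theta_k=O(k^4)\), the series \(\sum2^{-k}\log(C\Theta_k^2)\)
converges. By induction, \(r_k\le(R_Tr_1)^{2^{k-1}}\) for a constant
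\(R_T\). For small \(r_1\), the threshold is therefore respected at every
step, and \(\sum_k\Theta_kr_k\le C(T)r_1\). The concatenated control has the
required norm, and the solution tends to zero in \(H^1\) as \(t\to T\).
\end{proof}

The linear bound on the control distinguishes this statement from the
nonrotating theorem of~\cite{CL}. For \(\omega=0\) in a ball, such a bound
is impossible. Indeed, with \(y_0=\eps\phi\) and \(\|v\|_{L^2}=O(\eps)\),
one has
\(\langle y(T),\phi\rangle=\eps e^{-\lambda T}\|\phi\|^2+O(\eps^2)\).

\begin{example}[Transfer through the pressure]
Let \(N=3\), \(\ell=1\), \(b=e_3\), \(A_0=0\) and
\(A_1=\eps\operatorname{diag}(1,-1,0)\), with \(\eps\ne0\). Then
\(A_1b=0\), so the heat system with these matrices is not null
controllable~\cite{Fadili}. But \(A_1\) is not inert, and the Stokes system
is null controllable in every smooth bounded domain. The same contrast
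occurs without noise, for a rotation about the control direction.
\end{example}

\begin{example}[One noise and one control in every dimension]
Let \(\D\) be a ball in \(\R^N\), \(A_1=\eps\operatorname{diag}(1,\dots,N)\)
with \(\eps\ne0\), and \(B=b=(1,\dots,1)^*\). At \(\xi=e_N\), the vectors
\((P_\xi A_1)^kP_\xi b\), \(0\le k\le N-2\), span \(\xi^\perp\), by the
Vandermonde determinant. Theorem~A gives null controllability with one
scalar control, for any \(A_0\).

Without couplings, \(N-1\) controls are needed in the same ball. If
\(e,e^\sharp\) are orthonormal vectors orthogonal to
\(\operatorname{Ran}B\), then the Stokes eigenfunction
\(g(|x|)\bigl((e\cdot x)e^\sharp-(e^\sharp\cdot x)e\bigr)\) is not observed.
\end{example}

\begin{example}[The role of the boundary]
On the torus \(\mathbb T^3\), with \(b=e_3\), consider the horizontal fields
of mean zero that depend only on \(x_3\). They form an unobserved subspace
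that is invariant under \(\A\) and under every \(K_j\). So no choice of
constant matrices gives controllability. In a bounded no-slip domain, the
frequencies at which the rank drops cause no obstruction. In
Proposition~\ref{noise} this is because \(\tilde u\) has compact support.
\end{example}

\section*{Conclusion and open questions}

For the three-dimensional Stokes system with a Coriolis term and constant
noise matrices, one scalar control suffices in all smooth bounded domains
exactly when the projected word-rank condition holds at one frequency.

For a general constant drift, one case remains open: all the noise matrices
are inert, and \(P_bA_0|_{b^\perp}\) has two distinct real eigenvalues. The
form \(Q\) in Proposition~\ref{drift} is then indefinite. We also do not
know whether the Morse condition can be removed for \(N\ge4\), or whether
the exponents \(\kappa>2\) in (I.4) and \(\kappa>1\) in Corollary~B can be
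lowered to one. Finally, our results do not identify the domains in which
the uncoupled Stokes system is controllable by one scalar control.

\end{document}
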